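# Source Seeking using Bayesian Optimisation with Square-Root Regret and Optimal Vanishing Detour

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot seeking the maximum of an unknown field must limit both regret and distance flown. For analytic Gaussian process priors, this paper gives a strategy with regret $O(\sqrt T)$ whose entire flight exceeds the straight-line distance to the maximiser by a vanishing detour. For the squared exponential kernel, the detour is $\exp(-(1+o(1))\sqrt{\tfrac12\log T\log\log T})$. A lower bound shows that this exponent, including its constant, is optimal in dimension two and above. The sharp exponent is also found for inverse-square kernels. For Matérn kernels with $\nu>2$, the detour can be bounded but cannot vanish.

## 1. Introduction

An aerial vehicle searching for a radioactive source spends its battery on measuring and on moving. A vehicle that knew the location of the source would fly there in a straight line. This paper determines how much further an uninformed vehicle must fly if it is also to have small regret.

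Bayesian Optimisation (BO) models the field as a Gaussian Process (GP). Srinivas et al. (2012) bounded the regret of the GP-UCB strategy by $O(\sqrt{T\beta_T\gamma_T})$, where $\beta_T\asymp\log T$ and $\gamma_T$ is the maximum information gain. Using quadratic growth at the maximiser, Scarlett (2018) obtained $O(\sqrt{T\log T})$ in one dimension. For the Squared Exponential (SE) kernel in any dimension, Iwazaki (2025) obtained $O(\sqrt T\log T)$, and Zheng (2026) obtained expected regret $O(\sqrt T\log\log T)$ against a lower bound of order $\sqrt T$. These results do not address travel.

Travel has been controlled by repeating or batching measurements. For fields of bounded kernel norm, Calandriello et al. (2022) change location $\tilde O(\gamma_T)$ times, and Chen and Al Kontar (2024) travel a distance $O(T^{1-1/d}\log\log T)$. Ramesh et al. (2022) study movement costs in a contextual problem. For source seeking on $\Omega\subset[0,r]^d$, Miller et al. (2026) add the switching cost

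$$c(x_t,x_{t-1})=2\beta_t^{1/2}\sigma_{t-1}(x_t)\rho_t|x_t-x_{t-1}|^2,\qquad 0\le\rho_t\le\bar\rho, \tag{1}$$

to GP-UCB, where $\sigma_{t-1}$ is the posterior standard deviation. Their main theorem bounds regret plus switching cost, with high probability, by

$$(1+\bar\rho r^2d)\sqrt{C_1T\beta_T\gamma_T}+\pi^2/6, \tag{2}$$

where $C_1$ depends on the noise.¹

However, all these bounds grow with $T$, and (1) discounts any move to a well-measured location, however distant. This paper bounds the actual distance flown. For SE, inverse-square and Matérn ($\nu>2$) kernels, among others, a new strategy replaces (2) by $O(\sqrt T+\bar\rho\sqrt{\log T})$ at a given horizon and has finite total travel. For the analytic kernels, its travel converges to the straight-line distance. The main contribution is the exact exponent of this convergence, with a matching lower bound for all strategies.

Section 2 collects standard tools and Section 3 states the problem. Section 4 establishes the required properties of sample paths. Section 5 presents the strategy and proves the main result. Section 6 applies it to radiation fields, and Section 7 concludes.

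¹ Bound (2) is used only for comparison. In its proof, the acquisition rule yields a penalty involving the posterior standard deviation at the discretised maximiser, whereas the displayed one-step inequality has the standard deviation at $x_t$. Nothing below relies on that step.

## 2. Background

### 2.1 Standard Tools

Let $k(x,x')=\int e^{i\langle\omega,x-x'\rangle}S(\omega)\,d\omega$ be a real stationary kernel on $\mathbb R^d$. Its Reproducing Kernel Hilbert Space (RKHS) has norm $\|g\|_k^2=c_d\int|\hat g|^2/S$, where $\hat g$ is the Fourier transform and $c_d$ is a normalising constant.

**Series expansion.** If $(f_i)$ is an orthonormal basis of the RKHS and the $Z_i$ are independent standard normals, then $\sum_iZ_if_i\sim\mathcal{GP}(0,k)$.

**Change of measure.** If $\phi\sim\mathcal{GP}(0,k)$, the laws of $\phi$ and $\phi+g$ are within total variation distance $\|g\|_k/2$. This follows from the Cameron–Martin theorem and Pinsker's inequality. See Bogachev (1998) for these Gaussian facts.

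**Alexandrov's theorem.** A finite convex function on a Euclidean space has a second-order Taylor expansion at almost every point.

**Median of means** (Nemirovsky and Yudin, 1983). Take $\lceil8\log(1/p)\rceil$ blocks of $\lceil4\bar\sigma^2/\zeta^2\rceil$ independent, identically distributed samples of variance at most $\bar\sigma^2$. The median of the block means is within $\zeta$ of the true mean with probability at least $1-p$. Doing this while hovering at one point is called a *$(\zeta,p)$-estimate*. The estimate is *accurate* if its error is at most $\zeta$.

## 3. Problem Formulation

Let $|\cdot|$ be the Euclidean norm and $B(z,r)$ a closed ball. The region $\Omega\subset\mathbb R^d$ is compact and convex, and the vehicle starts at an interior point $x_0$. Coordinates are chosen so that $x_0=0$ and $\operatorname{diam}\Omega\le1$.

At iteration $t$, a possibly randomised strategy chooses $x_t\in\Omega$ from past data and receives a measurement $y_t$ of the field $\phi$. The upper and lower bounds use the following noise models, respectively.

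**(N1)** Given $\phi$ and the past, the law of $y_t$ depends only on $\phi$ and $x_t$. It has mean $\phi(x_t)$ and variance at most a known $\bar\sigma^2>0$.

**(N2)** That law is $\mathcal N(\phi(x_t),\sigma^2(x_t))$ for a fixed function $\sigma(\cdot)\ge\underline\sigma>0$.

With $x^*$ the maximiser of $\phi$ on $\Omega$, the *regret* and the *detour* are

$$R_T\doteq\sum_{t=1}^T[\phi(x^*)-\phi(x_t)],\qquad D_T\doteq\sum_{t=1}^T|x_t-x_{t-1}|-|x^*|.$$

The strategy has an integer parameter $n$, the regret it may spend before flying to the maximiser. Write

$$\ell\doteq\log n,\qquad q\doteq\lceil\ell^{2/3}\rceil,\qquad m_*\doteq\lceil\sqrt\ell/\log\ell\rceil,\qquad N\doteq(q+1)^d.$$

Fix $\delta\in(0,1)$ and $\eta\in(0,1/2)$. Limits are taken as $n\to\infty$. Constants $C$ may depend on all fixed data, including $\phi$ when it is held fixed, but not on $n$ or $T$. Constants $C_d$ depend only on $d$. Ties are broken by measurable rules.

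## 4. Bayesian Optimisation with Analytic Gaussian Processes

Let $\phi\sim\mathcal{GP}(0,k)$, with $S$ bounded away from zero on compact sets. Three kernel types are considered.

**Type E (entire).** $\log(1/S(\omega))\asymp|\omega|^\kappa$ as $|\omega|\to\infty$, for some $\kappa>1$. Put $\alpha\doteq1-1/\kappa$. The SE kernel has $\alpha=1/2$.

**Type A (analytic).** $\log(1/S(\omega))\sim2h|\omega|$ for some $h>0$. Examples are the inverse-square kernel $(4h^2+|x-x'|^2)^{-1}$ and its positive powers, the rational quadratic kernels.

**Type M.** The Matérn kernels with smoothness $\nu>2$.

For types E and A, the detour will be governed by

$$E_n\doteq2\sqrt{\chi(|x^*|)\log n},\qquad
\chi(\varrho)\doteq\begin{cases}\frac\alpha2\log\log n&\text{type E},\\[1mm] \log\coth\frac{\pi\varrho}{4h}&\text{type A}.\end{cases} \tag{3}$$

Lemma 1 lists the properties of $\phi$ needed for the upper bound. Its use of Alexandrov's theorem follows a known genericity argument in optimisation; see Bolte et al. (2011).

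**Lemma 1.** *Almost surely, $\phi$ is* regular, *in the following sense.*

*(a) It is $C^2$ and has a maximiser $x^*\ne0$ such that, for some $\lambda>0$,*

$$\phi(x^*)-\phi(x)\ge\lambda|x-x^*|^2\qquad\forall x\in\Omega. \tag{4}$$

*(b) For type A, it extends holomorphically to $\{z\in\mathbb C^d:|\operatorname{Im}z|<h\}$. For type E, it is entire and $|\phi(z)|\le C\exp(C|z|^{1/\alpha})$.*

*Moreover, $\Pr\{x^*\in\operatorname{int}\Omega\}>0$.*

*Proof.* For (b), the Fourier integrals of the basis functions $f_i$ extend holomorphically to the stated domain. Bessel's inequality gives

$$\sum_i|f_i(z)|^2\le\int e^{2|\omega||\operatorname{Im}z|}S(\omega)\,d\omega .$$

Hence $\sum_i Z_if_i$ converges almost surely in $L^2$ on compact subsets of the domain, and so locally uniformly. For type E, the integral is at most $C\exp(C|z|^{1/\alpha})$. The mean value inequality then gives $\mathbb E\sup_{|z|\le j}|\phi(z)|^2\le C\exp(Cj^{1/\alpha})$. Markov's inequality and the Borel–Cantelli lemma give the growth bound.

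Paths of types E and A are therefore $C^2$, as Matérn paths with $\nu>2$ are well known to be.

For (4), let $\operatorname{sinc}t=\sin t/t$ and $u(x)=\prod_i\operatorname{sinc}^2x_i$, which is positive on $\Omega$. The functions $u,x_1u,\dots,x_du$ are band-limited and square integrable, so they lie in the RKHS. Let $\Psi$ be the vector formed by an orthonormal basis of their span. Since $x_i=(x_iu)/u$, we have $|x-x'|\le C|\Psi(x)-\Psi(x')|$ on $\Omega$.

Write $\phi=g+\langle Z,\Psi\rangle$, with $Z$ standard normal and independent of $g$. The function $H(v)=\max_\Omega(g+\langle v,\Psi\rangle)$ is convex and Lipschitz, and $\Psi(x^*)$ is a subgradient at $Z$. Almost surely, there is a finite $K>0$ with

$$\phi(x)+\langle v,\Psi(x)\rangle\le H(Z+v)\le\phi(x^*)+\langle v,\Psi(x^*)\rangle+K|v|^2$$

for all $v$ and all $x\in\Omega$. This holds by Alexandrov's theorem for small $v$, and by the Lipschitz property otherwise. Taking $v=(\Psi(x)-\Psi(x^*))/(2K)$ gives (4). Also $x^*\ne0$, because $0$ is interior and $\nabla\phi(0)\ne0$ almost surely.

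Finally, $u$ is uniquely maximised at $0$, so every continuous function uniformly close to $u$ on $\Omega$ has only interior maximisers. Each uniform neighbourhood of an RKHS function has positive probability. ∎

Analytic fields can be extrapolated from noisy local data by truncating a polynomial fit; see Demanet and Townsend (2016) and Batenkov et al. (2018). For type A, the Taylor series need not converge on all of $\Omega$, so it is summed by the classical device of a conformal change of variable.

Let $f_{[j]}$ be the homogeneous Taylor term of degree $j$ of $f$ at $0$. Define

$$\Sigma_{m,\varrho}f\doteq\sum_{j=0}^m\varpi_jf_{[j]},$$

where $\varpi_j$ is the degree-$m$ Taylor polynomial of $\psi^j$ about $0$, evaluated at $\xi_0$. For type E, $\psi(\xi)=\xi$ and $\xi_0=1$. For type A,

$$\psi(\xi)=\frac{4h}{\pi\varrho}\operatorname{artanh}\xi,\qquad\xi_0=\tanh\frac{\pi\varrho}{4h}=e^{-\chi(\varrho)}.$$

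In both cases $\psi$ has non-negative Taylor coefficients and $\psi(\xi_0)=1$, so $0\le\varpi_j\le1$.

**Lemma 2.** *Let $\phi$ be regular of type E or A. For large $n$, all $m\ge m_*$ and all $\varrho\in[|x^*|,2]$,*

$$\sup_{|x|\le\varrho}|\nabla(\phi-\Sigma_{m,\varrho}\phi)(x)|\le Ce^{-(1-\eta)\chi(\varrho)m}.$$

*Proof.* Let $F(\xi)=\psi(\xi)(\nabla\phi)(\psi(\xi)x)$. Near zero, $F=\sum_j\psi^j\nabla\phi_{[j]}(x)$. Thus $F(\xi_0)=\nabla\phi(x)$, while the degree-$m$ Taylor polynomial of $F$ takes the value $\nabla\Sigma_{m,\varrho}\phi(x)$ at $\xi_0$.

For type A, $|\operatorname{Im}\psi|<h/\varrho$ on the unit disc, so $F$ is holomorphic there. By compactness, it is bounded on $|\xi|\le\xi_0^\eta$ uniformly in $x$ and $\varrho$. Cauchy's estimate bounds the remainder by $C\xi_0^{(1-\eta)m}$.

For type E, $|F|\le C^m$ on $|\xi|=m^\alpha$, so the remainder is at most $C^mm^{-\alpha m}$. The claim follows since $\alpha\log m_*\sim\chi\to\infty$. ∎

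## 5. Bayesian Optimisation with Vanishing Detour

A sideways displacement $s\theta$ made while advancing a distance $s$ adds only about $s\theta^2$ to the path length. The strategy therefore measures while advancing, inside a cone that narrows as the bearing to $x^*$ becomes better known. It uses two routines.

**Sweep$(z,\theta,s,m,\varrho)$.** Choose an orthonormal basis $e_1,\dots,e_d$ with $z=|z|e_1$, and define

$$\Lambda u\doteq s\Big[\Big(\sum_{i=1}^d(q+1)^{1-i}u_i\Big)e_1+\theta\sum_{i=2}^du_ie_i\Big].$$

Visit the $N$ nodes $\Lambda u$, for $u\in\{1,1+\frac1q,\dots,2\}^d$, in lexicographic order. Take an $(e^qn^{-1/2},1/n)$-estimate at each. Let $\Pi(u)$ interpolate these estimates with degree at most $q$ in each variable. Return a maximiser of

$$\hat\phi\doteq(\Sigma_{m,\varrho}\Pi)\circ\Lambda^{-1}\qquad\text{over}\qquad W\doteq\Omega\cap B(z,\theta)\cap B(0,\varrho).$$

The shear in $\Lambda$ makes every move within a sweep advance along $e_1$ by $s(q+1)^{1-d}/q\ge s/N$. The $e_1$-coordinates run from $a_0s$ to $2a_0s$, where $a_0=\sum_i(q+1)^{1-i}\in[1,2)$. Nodes have norm at most $(4+2\sqrt d)s$. All sweeps use $s\le1/\ell$, so the nodes lie in $\Omega$ for large $n$.

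**Home$(z,\epsilon)$.** Put $A_0=\Omega\cap B(z,\epsilon)$, $P=\binom{d+2}2$, $I=\lceil\log_2n\rceil$, and

$$\zeta_i=2^{-i}\bar\sigma,\qquad p_i=\frac{\delta}{10P(1+|i-I|)^2}.$$

In phase $i=0,1,\dots$, take a basis for the restrictions to $A_i$ of polynomials of degree at most two. Choose equally many nodes in $A_i$ that maximise the absolute interpolation determinant. There are at most $P$ nodes, and by Cramer's rule their Lagrange functions are bounded by one in absolute value on $A_i$. Take a $(\zeta_i,p_i)$-estimate at each node, let $\hat\phi_i$ be the interpolant, and set

$$A_{i+1}=\{x\in A_i:\hat\phi_i(x)\ge\max_{A_i}\hat\phi_i-4P\zeta_i\}.$$

This second routine combines known ideas: elimination near a quadratic maximum (Scarlett, 2018), barycentric spanners (Awerbuch and Kleinberg, 2008), misspecified linear models (Lattimore et al., 2020), and horizon-dependent confidence levels (Auer and Ortner, 2010).

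**Algorithm 1.** For types E and A:

1. Set $z_0=\text{Sweep}(0,1,e^{-\ell/(4m_*)},m_*,1)$, $\varrho=|z_0|+1/\ell$ and $\hat\chi=\chi(\varrho)$.
2. Set $J=\lceil2(1-\eta)\sqrt{\hat\chi\ell}/\log4\rceil$ and $\epsilon=\theta_J=4^{-J}/\ell$. For $0\le j<J$, set
$$s_j=4^j\epsilon,\qquad\theta_j=2^{-j},\qquad m_j=m_*+\Big\lceil\frac{\log(1/\theta_{j+1})}{(1-\eta)\hat\chi}\Big\rceil.$$
3. For $j=0,\dots,J-1$, set $z_{j+1}=\text{Sweep}(z_j,\theta_j,s_j,m_j,\varrho)$.
4. Run $\text{Home}(z_J,\epsilon)$.

For type M, fix a small $\epsilon$ that does not depend on $n$. Estimate $\phi$ on a finite $\epsilon^3$-net of $\Omega$, with accuracy $\epsilon^3$ and total failure probability $\delta/4$. Then run $\text{Home}(z,\epsilon)$, where $z$ is the point with the largest estimate.

### 5.1 Regret and Detour Analysis

Lemmas 3–5 concern a fixed regular field under (N1). In Lemmas 3 and 4 it is of type E or A. The first bounds the error of one sweep.

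**Lemma 3.** *Consider a sweep with accurate estimates, $x^*\in W$, $\varrho\le2$, and*

$$e^{-q}\le\theta\le1,\quad s\le1/\ell,\quad m_*\le m\le q/2,\quad m\log(1/s)\le(1-\eta/2)\ell/2. \tag{5}$$

*For large $n$, its output $z'$ satisfies $|z'-x^*|\le Ce^{-(1-\eta)\chi(\varrho)m}+e^{-q}$.*

*Proof.* For a polynomial $Q$, let $\|Q\|_1$ be the sum of the absolute values of its coefficients. The Lagrange polynomials of the univariate grid are $L_i(u)=\prod_{j\ne i}(qu-q-j)/(i-j)$, with $0\le i,j\le q$. Hence

$$\sum_i\|L_i\|_1\le\sum_i\frac{(3q)^q}{i!(q-i)!}\le(6e)^q.$$

Let $\Phi=\sum_{j\le q}\phi_{[j]}$. Cauchy's estimate gives $|\phi-\Phi|\le(Cs)^{q+1}$ at the nodes. Interpolation reproduces $\Phi\circ\Lambda$, so $Q=\Pi-\Phi\circ\Lambda$ satisfies

$$\|Q\|_1\le(6e)^{dq}\big(e^qn^{-1/2}+(Cs)^{q+1}\big).$$

Linear maps preserve homogeneous degree. Therefore $\hat\phi-\Sigma_{m,\varrho}\phi=(\Sigma_{m,\varrho}Q)\circ\Lambda^{-1}$.

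For $x\in W$, we have $|\langle x,e_1\rangle|\le1$ and $|\langle x,e_i\rangle|\le\theta$ for $i\ge2$. Thus $u=\Lambda^{-1}x$ satisfies $|u_i|\le2/s$ and $|\nabla_xu_i|\le2/(s\theta)$ for all $i$. A monomial in $u$ of degree at most $m$ then has $x$-gradient at most $m(2/s)^m/\theta$. Using $0\le\varpi_j\le1$ and (5),

$$\sup_W|\nabla(\hat\phi-\Sigma_{m,\varrho}\phi)|\le C^q(n^{-1/2}s^{-m}+s^{q/2})\le C^q(e^{-\eta\ell/4}+\ell^{-q/2})=o(e^{-q}).$$

Finally, $W$ is convex and $\hat\phi(z')\ge\hat\phi(x^*)$. By (4),

$$\lambda|z'-x^*|^2\le(\phi-\hat\phi)(x^*)-(\phi-\hat\phi)(z')\le|z'-x^*|\sup_W|\nabla(\phi-\hat\phi)|.$$

Lemma 2 completes the proof. ∎

The next lemma shows that the sweeps locate $x^*$ along an almost straight route.

**Lemma 4.** *With probability $1-o(1)$, Steps 1–3 incur regret at most $n$ and end with*

$$|z_J-x^*|\le\epsilon,\qquad\log(1/\epsilon)=(1-\eta+o(1))E_n.$$

*On the same event, their route, extended by a segment to $x^*$, has length at most $|x^*|+C\ell N^2\epsilon$.*

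*Proof.* Suppose the estimates in Step 1 are accurate. That sweep satisfies (5), so $|z_0-x^*|\le1/\ell$ for large $n$. Thus $|x^*|\le\varrho\le|x^*|+2/\ell$ and $\hat\chi\sim\chi(|x^*|)$. This gives the formula for $\log(1/\epsilon)$, as well as $J\le\ell$, $m_j=O(\sqrt\ell)$ and $e^{-q}=o(\epsilon)$.

All estimates are therefore accurate with probability at least $1-(\ell+1)N/n$. They use $O(\ell^2Nne^{-2q})=o(n)$ measurements, so their regret is $o(n)$.

*Accuracy.* Only the last condition in (5) remains to be checked in Step 3. For $j<J$, the identity $s_j\theta_j^2=\epsilon$ and the arithmetic–geometric mean inequality give

$$\log(1/s_j)\log(1/\theta_j)\le\tfrac18\log^2(1/\epsilon).$$

For $j\le J-2$, it follows that

$$m_j\log(1/s_j)\le\frac{\log^2(1/\epsilon)}{8(1-\eta)\hat\chi}+O\big(m_*\log(1/\epsilon)\big)=(1-\eta+o(1))\frac\ell2.$$

For $j=J-1$, we have $s_j=1/(4\ell)$, and the product is $O(\sqrt\ell\log\ell)$. So (5) holds. Starting from $|z_0-x^*|\le\theta_0$, Lemma 3 gives inductively

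$$|z_{j+1}-x^*|\le Ce^{-(1-\eta)\hat\chi m_*}\theta_{j+1}+e^{-q}\le\theta_{j+1}.$$

*Length.* Inserting a return to $0$ after Step 1 can only lengthen the route. The resulting loop has length $O(Ne^{-\ell/(4m_*)})=o(\epsilon)$, since $\ell/m_*\sim\sqrt\ell\log\ell$.

What remains is a polygon from $0$ through the nodes of Step 3 to $x^*$. Put $e^*=x^*/|x^*|$. For any vector $\Delta$ and any $a>0$, the inequality $|\Delta|\le(|\Delta|^2+a^2)/(2a)$ gives

$$|\Delta|-\langle\Delta,e^*\rangle\le\frac{|\Delta-ae^*|^2}{2a}. \tag{6}$$

Label the origin by $0$, the point $x^*$ by $|x^*|$, and each node by its $e_1$-coordinate in its own sweep. In sweep $j$, we have $|e_1-e^*|\le2\theta_j/|x^*|$. A node of this sweep with label $a$ is thus within $Cs_j\theta_j$ of $ae^*$. Note that $s_j\theta_j$ increases with $j$.

Apply (6) to each edge, with $a$ the increase in label. For an edge ending in sweep $j$, this increase is at least $s_j/N$. This includes the first such edge, because $s_j=4s_{j-1}$ for $j\ge1$. The right side of (6) is then at most $CNs_j\theta_j^2=CN\epsilon$. On the final edge the label increases by at least $|x^*|-1/\ell$, so the right side is at most $C\epsilon$.

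There are $JN+1$ edges, and the terms $\langle\Delta,e^*\rangle$ sum to $|x^*|$. ∎

Lemma 5 controls the rest of the flight. Define

$$\mathcal L_T\doteq\log\frac{2+|\log(T/n^2)|}{\delta}.$$

**Lemma 5.** *There is $\epsilon_0(\phi)>0$, independent of $n$, with the following property. If $|z-x^*|\le\epsilon\le\epsilon_0(\phi)$, then with probability at least $1-\delta/4$:*

- *for every $T$, the first $T$ measurements of $\mathrm{Home}(z,\epsilon)$ have regret at most $C_d\bar\sigma\sqrt{T\mathcal L_T}$;*
- *its infinite route, if started from $x^*$, has length at most $C\epsilon\log(1/\epsilon)$.*

*Proof.* Since $P\sum_ip_i\le\delta/4$, we may assume that every estimate is accurate. We show by induction that

$$x^*\in A_i,\qquad\phi(x^*)-\phi(x)\le16P\zeta_i\quad\forall x\in A_i. \tag{7}$$

For $i=0$ and small $\epsilon$, this follows from continuity.

Given (7), inequality (4) shows that $|x-x^*|^2\le\min(4\epsilon^2,16P\zeta_i/\lambda)$ on $A_i$. The quadratic Taylor polynomial at $x^*$ has error $o(|x-x^*|^2)$. For small $\epsilon_0$, this error is therefore at most $\zeta_i/2$ on $A_i$, whatever the value of $i$. Hence

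$$|\hat\phi_i-\phi|\le P\zeta_i+(P+1)\zeta_i/2\le2P\zeta_i\quad\text{on }A_i.$$

So $x^*$ survives, and every survivor has gap at most $8P\zeta_i=16P\zeta_{i+1}$. This proves (7).

By the triangle inequality through $x^*$, the route has length at most

$$2P\sum_{i\ge0}\min\big(2\epsilon,\sqrt{16P\zeta_i/\lambda}\big)\le C\epsilon\log(1/\epsilon).$$

Phase $i$ uses at most $P4^{i+1}b_i$ measurements, where $b_i=\lceil8\log(1/p_i)\rceil$. Let $j\ge0$ be the least integer with $4^j\ge T/\mathcal L_T$. By (7), the regret is at most

$$C_d\bar\sigma\Big(\sum_{i<j}2^ib_i+2^{-j}T\Big).$$

Here $2^{-j}T\le\sqrt{T\mathcal L_T}$. If $j\ge1$, then $2^j\le2\sqrt{T/\mathcal L_T}$ and $|j-I|\le2+|\log(T/n^2)|+|\log\mathcal L_T|$. Consequently $b_i\le C_d(\mathcal L_T+j-i)$ for $i<j$, and the sum is at most $C_d\sqrt{T\mathcal L_T}$. ∎

The last lemma limits how well any strategy can learn the bearing to $x^*$ while it remains near the start. Fix $K\ge1$ and a closed ball $U\subset\operatorname{int}\Omega\setminus\{0\}$. Let $\mathcal F=\mathcal F(U,K)$ consist of the $C^2$ functions that have their maximiser in $U$, satisfy (4) with $\lambda=1/K$, and have Hessian norm at most $K$ on $U$.

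**Lemma 6.** *Let $d\ge2$ and $\phi\sim\mathcal{GP}(0,k)$, and assume (N2). Let $w$ be smooth and put $g_v(x)=\langle v,x\rangle w(x)$. Suppose that, for some $\iota>0$ and $s\le1$:*

- *$\|g_v\|_k\le\iota$ whenever $|v|\le1$;*
- *$|w|\le\iota/\sqrt M$ on $B(0,s)$;*
- *$w>0$, $\langle x,\nabla w\rangle\ge0$ and $1+|\nabla\log w|\le G$ on $U$.*

*Then every unit vector $\hat e$ computed from at most $M$ adaptive measurements in $B(0,s)$ satisfies, for all $\theta>0$,*

$$\Pr\{\phi\in\mathcal F,\ \operatorname{dist}(x^*,\mathbb R\hat e)\le\theta\}\le27K^3G^3\theta\frac{\max_Uw}{(\min_Uw)^2}+\iota(1+1/\underline\sigma). \tag{8}$$

*Proof.* Call a pair $(f,e)$ *aligned* if $f\in\mathcal F$ and its maximiser is within $\theta$ of the line $\mathbb Re$. Let $\mathbb Q_f$ be the law of $\hat e$ when the field is $f$, and let $|v|\le1$.

By the chain rule, the relative entropy between $\mathbb Q_f$ and $\mathbb Q_{f+g_v}$ is at most $\iota^2/(2\underline\sigma^2)$. Their total variation distance is thus at most $\iota/(2\underline\sigma)$. Shifting the prior by $g_v$, and then replacing $\mathbb Q_{f+g_v}$ by $\mathbb Q_f$, gives

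$$\Pr\{(\phi,\hat e)\text{ aligned}\}\le\Pr\{(\phi+g_v,\hat e)\text{ aligned}\}+\iota(1+1/\underline\sigma).$$

On both sides, $\hat e$ is computed from measurements of $\phi$. Now average over $v$ in the unit ball. By Fubini's theorem, it suffices to bound, for fixed $(f,e)$, the fraction of that ball occupied by

$$V=\{v:|v|\le1,\ (f+g_v,e)\text{ aligned}\}.$$

Put $w_+=G\max_Uw$ and $w_-=\min_Uw/G$. On $U$, we have $\nabla g_v=w(\mathrm{Id}+ax^\top)v$ with $a=\nabla\log w$. The inverse of this matrix is $\mathrm{Id}-ax^\top/(1+\langle a,x\rangle)$, and both matrices have norm at most $G$. So $w_-|v|\le|\nabla g_v|\le w_+|v|$ on $U$.

For $v\in V$, let $x_v$ maximise $f+g_v$. For $v,v'\in V$, quadratic growth gives

$$|x_v-x_{v'}|^2/K\le g_{v-v'}(x_v)-g_{v-v'}(x_{v'}),$$

and hence $|x_v-x_{v'}|\le2Kw_+$. Gradients vanish at interior maximisers, so also

$$w_-|v-v'|\le|\nabla g_{v-v'}(x_v)|=|\nabla(f+g_{v'})(x_v)|\le K|x_v-x_{v'}|.$$

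The points $x_v$ lie in a cylinder of radius $\theta$ and length $2Kw_+$. They are covered by at most $1+2Kw_+/\theta$ sets of diameter $3\theta$. By the last display, $V$ is covered by equally many balls of radius $3K\theta/w_-$.

If this radius exceeds one, (8) is trivial. Otherwise, since $d\ge2$, the fraction is at most $(3Kw_+/\theta)(3K\theta/w_-)^2$. This is the first term of (8). ∎

These lemmas combine to give matching bounds on the detour.

**Theorem 1 (Main Result).** *Let $\phi\sim\mathcal{GP}(0,k)$ with $k$ of type E, A or M. Let $\delta\in(0,1)$ and $\eta\in(0,1/2)$, and let $E_n$ be as in (3).*

*(i) Assume (N1). For every sufficiently large $n$, with probability at least $1-\delta$, Algorithm 1 satisfies simultaneously for all $T\ge1$*

$$R_T\le n+C_d\bar\sigma\sqrt{T\mathcal L_T},\qquad
D_T\le\begin{cases}e^{-(1-2\eta)E_n}&\text{types E and A},\\ K_\delta&\text{type M},\end{cases}$$

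*where $K_\delta$ is deterministic and independent of $n$ and $T$.*

*(ii) Assume (N2) and $d\ge2$. For types E and A, let $\epsilon_n=e^{-(1+\eta)E_n}$. For type M, let $\epsilon_n$ be any positive sequence tending to zero. For every constant $C_0$, all horizons $T_n\ge n^{1+\eta}$, and every sequence of strategies,*

$$\Pr\{R_{T_n}\le C_0n,\ \ D_{T_n}\le\epsilon_n,\ \ x^*\in\operatorname{int}\Omega\}\longrightarrow0.$$

*Proof of (i).* For types E and A, fix a regular field. Lemmas 4 and 5 both apply except with probability $\delta/4+o(1)$, and they give the regret bound. Inserting $x^*$ as a waypoint between Steps 3 and 4 gives

$$\sup_TD_T\le C\ell N^2\epsilon+C\epsilon\log(1/\epsilon)\le e^{-(1-2\eta)E_n}$$

for large $n$, because $\log(\ell N^2)=o(E_n)$. By Lemma 1 and the reverse Fatou lemma, the failure probability under the prior has limit superior at most $\delta/4$.

For type M, accurate estimates on the net give $\phi(x^*)-\phi(z)\le C\epsilon^3$. By (4), $|z-x^*|\le\epsilon$ whenever $\epsilon$ is below a positive threshold depending on $\phi$. Reduce this threshold so that Lemma 5 applies with route length at most one. Choose a deterministic $\epsilon$ that is below the threshold with prior probability at least $1-\delta/4$.

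The tour of the net has a fixed length and a fixed number of measurements, so its regret is at most $n$ with probability $1-o(1)$. Lemma 5 now gives both bounds, with total failure probability at most $3\delta/4+o(1)$. ∎

*Proof of (ii).* Let $\mathcal B_n$ be the event in the statement. It suffices to show that every $p\in\operatorname{int}\Omega\setminus\{0\}$ is the centre of a ball $U$ such that

$$\Pr(\mathcal B_n\cap\{\phi\in\mathcal F(U,K)\})\to0\qquad\text{for all }K\in\mathbb N. \tag{9}$$

Indeed, countably many such balls cover $\operatorname{int}\Omega\setminus\{0\}$. By Lemma 1, the corresponding events $\{\phi\in\mathcal F(U,K)\}$ cover $\{x^*\in\operatorname{int}\Omega\}$ up to a null set.

*Step 1: a short route reveals the bearing.* Let $0<s\le\operatorname{dist}(0,U)/2$ and $M=\lceil n\ell\rceil$. Let $\tau$ be the first iteration with $|x_\tau|>s$. Put $\hat e=x_\tau/|x_\tau|$ if $\tau\le M$, and let $\hat e$ be a fixed unit vector otherwise. Then $\hat e$ is computed from at most $M$ measurements in $B(0,s)$.

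Work on the event in (9), with $n$ large. Each measurement in $B(0,s)$ costs at least a fixed positive regret, so $\tau\le M$. Some $t\le T_n$ has

$$|x_t-x^*|\le\sqrt{KC_0n/T_n}\le\sqrt{KC_0}\,n^{-\eta/2},$$

and necessarily $t\ge\tau$. The route has length at least $|x_\tau|+|x_t-x_\tau|$. Writing $r=|x^*|$, the triangle inequality gives

$$0\le|x^*-s\hat e|-(r-s)\le\epsilon_n'\doteq\epsilon_n+\sqrt{KC_0}\,n^{-\eta/2}.$$

Multiplying by $|x^*-s\hat e|+r-s\le2r$ yields $2s(r-\langle x^*,\hat e\rangle)\le2r\epsilon_n'$. Since $r\le1$,

$$\operatorname{dist}(x^*,\mathbb R\hat e)^2\le2r(r-\langle x^*,\hat e\rangle)\le2\epsilon_n'/s. \tag{10}$$

*Step 2: type M.* Fix $U$ and $s$. Let $w_0$ be smooth and compactly supported, equal to zero on $B(0,s)$ and to one near $U$. Since $S$ decays polynomially, each $x_iw_0$ lies in the RKHS.

Apply Lemma 6 to $w=aw_0$ with $a>0$ fixed, and with $\theta=\sqrt{2\epsilon_n'/s}\to0$. The limit superior in (9) is at most $Ca$. Letting $a\to0$ proves (9).

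*Step 3: parameters for types E and A.* Put $\bar\chi=\chi(|p|)$, $\bar E=2\sqrt{\bar\chi\ell}$ and $\eta'=\eta/8$. Take $U$ small enough that $(1+\eta)E_n\ge(1+\eta/2)\bar E$ whenever $x^*\in U$. Choose

$$s=e^{-\bar E/2},\qquad\theta=2e^{-(1+\eta)\bar E/4},$$

and let $m$ be the least odd integer with $m\ge(1+\eta')\ell/\bar E$. By (10), the event in (9) implies $\operatorname{dist}(x^*,\mathbb R\hat e)\le\theta$ for large $n$.

Step 4 constructs a function $w$ with the following properties for large $n$:

- **(W1)** $\|g_v\|_k\le1/m$ for $|v|\le1$, and $|w(x)|\le(C|x|)^{m-1}$;
- **(W2)** $e^{-(1+\eta')\bar\chi m}\le w\le e^{-(1-\eta')\bar\chi m}$ on $U$;
- **(W3)** $\langle x,\nabla w\rangle\ge0$ and $|\nabla\log w|\le Cm$ on $U$.

By (W1), $|w|\le n^{-(1+\eta'+o(1))/2}$ on $B(0,s)$. Lemma 6 therefore applies with $\iota=1/m$ and $G=O(m)$. Since $\bar\chi m\sim(1+\eta')\bar E/4$, property (W2) bounds the right side of (8) by

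$$Cm^3\exp\Big(\big[(1+3\eta')(1+\eta')-(1+\eta)+o(1)\big]\frac{\bar E}4\Big)+\frac Cm.$$

The bracket has a negative limit, $\log m=o(\bar E)$ and $m\to\infty$. This proves (9).

*Step 4: construction of $w$.* For type A, take $h'>h$ and

$$w(x)=m^{-2}e^{-|x|^2}\tanh^{m-1}t(x),\qquad t(x)=\frac{\pi\langle x,p\rangle}{4h'|p|}.$$

We have $|\tanh t|\le1$ when $|\operatorname{Im}t|\le\pi/4$. Shifting the Fourier contour by a distance $h'$ therefore gives $|\hat g_v(\omega)|\le Cm^{-2}e^{-h'|\omega|}$. Since $\int e^{-2h'|\omega|}/S<\infty$ and $|\tanh t|\le|t|$ for real $t$, (W1) holds.

Choosing $h'$ close to $h$ and $U$ small, both independently of $n$, gives (W2). On $U$, the function $t$ is bounded and bounded away from zero, and

$$\langle x,\nabla\log w\rangle=(m-1)\frac{2t}{\sinh2t}-2|x|^2.$$

This gives (W3).

For type E, put $a=m^{-\alpha}$ and

$$w(x)=(a/B)^m|x|^{m-1}\prod_{i=1}^d\operatorname{sinc}^{m+1}(ax_i),$$

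where $B\ge1$ is a large constant. Since $|x|\prod_i|\operatorname{sinc}(ax_i)|\le\sqrt d/a$, we have

$$\|g_v\|_{L^2}\le(\sqrt d/B)^m(\pi/a)^{d/2}.$$

As $m$ is odd, $g_v$ is a polynomial times a band-limited function, and its spectrum lies in $[-(m+1)a,(m+1)a]^d$. On this cube $|\omega|^\kappa\le Cm$, so $1/S\le C^m$. Thus (W1) holds if $B$ is large enough.

On $U$, $\log w=-\alpha m\log m+O(m)$. Also $\log m\sim\frac12\log\ell$, so $\alpha\log m\sim\bar\chi$, which gives (W2). Finally, $\nabla\log w=(m-1)x/|x|^2+O(ma^2)$ on $U$ and $a\to0$, which gives (W3). ∎

Theorem 1 also controls the criterion of Miller et al. (2026), namely $R_T^c\doteq R_T+\sum_{t\le T}c(x_t,x_{t-1})$ with $c$ as in (1).

**Corollary 1.** *Assume (N1) and let $k$ be of type E, A or M.*

*(a) For a fixed large $n$, with probability at least $1-\delta$,*

$$R_T^c=O\big(\sqrt{T\log\log T}+\bar\rho\sqrt{\log T}\big)\qquad\text{simultaneously for all }T\ge3.$$

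*(b) For a given large $T$ and $n=\lceil\sqrt T\rceil$, with probability at least $1-\delta$,*

$$R_T^c=O\big(\sqrt T+\bar\rho\sqrt{\log T}\big).$$

*On the same event, for types E and A, $D_T\le e^{-(1-2\eta)E_n}$, where*

$$E_n\sim\begin{cases}\sqrt{\alpha\log T\log\log T}&\text{type E},\\[1mm] \sqrt{2\log T\,\log\coth\dfrac{\pi|x^*-x_0|}{4h}}&\text{type A}.\end{cases}$$

*Under (N2) with $d\ge2$, no strategy with regret $O(\sqrt T)$ improves these exponents by a fixed factor, in the sense of Theorem 1(ii).*

*Proof.* Each move has length at most one, $\sigma_{t-1}^2\le k(0,0)$, and $\beta_t$ is increasing. Hence

$$\sum_{t\le T}c(x_t,x_{t-1})\le2\bar\rho\sqrt{k(0,0)\beta_T}\,(1+D_T).$$

Now apply Theorem 1. In (a), $\mathcal L_T=O(\log\log T)$. In (b), $\mathcal L_T=O(1)$. ∎

Compared with (2), the information gain has disappeared, and the movement weight $\bar\rho$ multiplies only $\sqrt{\log T}$.

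## 6. Application to Radiation Fields

The proof of Theorem 1(i) uses the prior only through Lemma 1. It therefore applies to every fixed regular field of type E or A.

Consider the sensor model used by Miller et al. (2026), with finitely many ground sources and flight height $h>0$. The mean count has the form

$$\phi(x)=b+\sum_j\frac{a_je^{-\mu_jr_j(x)}}{r_j(x)^2},\qquad r_j(x)^2=|x-p_j|^2+h^2,$$

with $a_j>0$ and $\mu_j\ge0$, and one term for each source and gamma-ray energy. The complex extension of $r_j^2$ has real part at least $h^2-|\operatorname{Im}z|^2$. So $\phi$ has the type A extension of Lemma 1(b), with $h$ equal to the flight height.

Poisson counts satisfy (N1) when $\bar\sigma^2$ is a known upper bound on $\phi$, and no Gaussian approximation is needed. The type A conclusions of Theorem 1(i) thus hold whenever $x^*\ne x_0$ and (4) holds. The number of sources need not be known.

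For one source at $p$, condition (4) is automatic. The field is then a function of $|x-p|^2$ with negative derivative, $x^*$ is the projection of $p$ onto $\Omega$, and $|x-p|^2-|x^*-p|^2\ge|x-x^*|^2$ on $\Omega$.

The lower bound concerns GP priors and is not asserted for this parametric family.

## 7. Conclusions

For the analytic GP priors considered here, regret of order $\sqrt T$ is compatible with a flight whose length tends to the straight-line distance to the maximiser. In dimension two and above, the exponent of the optimal detour has been determined, including its constant, at interior maximisers. For Matérn priors with $\nu>2$, the same regret is achievable with bounded travel, but the detour does not vanish.

The guarantees are for a new strategy and for three families of stationary kernels, whereas (2) is stated for any kernel satisfying a derivative tail condition. They are also asymptotic. The threshold on $n$ is not explicit, and the sweeps require very precise positioning. Finite-sample versions that tolerate positioning error remain open.
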